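# Computational Dynamic Mechanism Design without Deviation Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic mechanisms can be learned by gradient descent, but the convergence theorem of Zhao et al. (2026) assumes an oracle that solves each agent's full reporting problem at every step. We remove this oracle when type transitions overlap and simulation can be restarted from an agent's information. We train against local deviations, which rollouts can find, and then screen reports with a sequential test. With a number of rollouts polynomial in the horizon and the number of agents, we reach an approximately stationary point of the local objective. From a feasible start, the screened mechanism is approximately incentive compatible against *all* history-dependent deviations, and it uses no additional payments. For affine mechanism classes it is also globally near-optimal relative to the class. In contrast, any method that returns an unscreened member of the class needs exponentially many rollouts in the worst case, as does any implementation of the original oracle.

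## 1 Introduction

In dynamic mechanism design (DMD), a principal commits to rules for interacting with agents whose private types change over time. The rules must make honesty preferable to every plan of misreporting. Such plans can be long: a buyer may distort many early bids to reach a favorable situation that an honest buyer would almost never encounter.

General computational methods pay heavily for this. The linear programs of Papadimitriou et al. [12] and Zhang and Conitzer [16] grow exponentially with the horizon, and the game-solving reduction of Zhang et al. [15] has guarantees in terms of the game tree. Zhao et al. [17] instead run projected stochastic subgradient descent (PSSD) over a parameterized class. Their main result, Theorem 4.1 of [17], gives convergence to a stationary point of a penalized objective. It assumes a *deviation oracle* that returns a nearly optimal policy for each agent's partially observed reporting problem. It does not guarantee that the resulting mechanism is nearly incentive compatible.

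This paper obtains convergence without that oracle and adds an incentive guarantee. We penalize only deviations that involve a single decision. This alone is unsafe, because a mechanism can have exponentially small local gains and a constant gain from a long deviation. We therefore put a *gate* between each agent and the mechanism. The gate forecasts how much local gain will be available along the current path. It stops forwarding an agent's reports once those reports have inflated the forecast by a large factor. Honest agents are rarely stopped, and an agent who is not stopped cannot gain much.

Our main result, Theorem 4.2, combines these two steps at polynomial cost. It uses two assumptions beyond those of [17, Theorem 4.1], one on the type process and one on simulation access. It needs neither oracle stability nor any assumption about a policy network. Its stationarity guarantee is for the local objective. With finite types of full support, this is stationarity for the original objective whenever the associated proximal point is incentive compatible. Theorem 5.1 shows that unconditional stationarity for the original objective cannot be reached at polynomial cost.

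In summary, the principal can neutralize profitable deviations in polynomially many rollouts even when finding them takes exponentially many. To our knowledge, this is the first guarantee for general parameterized dynamic mechanisms that covers all deviations at a simulation cost polynomial in the horizon.

## 2 The Dynamic Design Problem

We recall the model and objectives of [17].

### 2.1 Dynamic Mechanism Design Model

**Environment.** There are $n$ agents and $T$ periods. The type spaces $\mathcal T_i$ and the outcome space $\mathcal X$ are standard Borel. Agent $i$ draws her first type from $\omega_i$ and later types from $p_i(\cdot\mid t_{i,\tau},x^{1:\tau})$, where $x^{1:\tau}$ is the public outcome history. These draws are independent across agents.

In period $\tau$, agent $i$ earns $u_{i,\tau}(t_{i,\tau},x^{1:\tau})$. The principal, indexed by $0$, earns $u_{0,\tau}(\boldsymbol t_\tau,x^{1:\tau})$. We absorb discounting into the rewards and normalize $\sum_\tau\sup|u_{j,\tau}|\le1$ for every $j$. An infinite horizon with discount factor $\gamma$ is first truncated, which changes normalized payoffs by $O(\gamma^T)$.

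**Mechanisms and incentives.** A direct mechanism $M$ chooses each outcome from the reports and outcomes so far, possibly at random. An agent sees her own types, her own reports, and the outcomes. Her policies, which may be randomized and history dependent, form the set $\Pi_i$.

Let $U_j(M)$ be the payoff of party $j$ under truthful reporting. Let $R_i(\pi;M)$ be agent $i$'s payoff when she alone switches to $\pi$. Her *deviation gain* is
$$\varphi_i(M)=\sup_{\pi\in\Pi_i}R_i(\pi;M)-U_i(M).$$
The mechanism is *dynamic incentive compatible (DIC)* if every $\varphi_i(M)=0$. It is *dynamically individually rational (DIR)* if $U_i(M)\ge0$ for every agent.

### 2.2 Penalized Design Objectives

Given a class $\{M^\theta:\theta\in\Theta\}$, the principal wants to maximize $U_0$ subject to DIC and DIR. For weights $\beta_1,\beta_2>0$, define
$$F(M)=\ell(U_0(M))+\beta_1\sum_{i=1}^n\varphi_i(M)+\beta_2\sum_{i=1}^n[-U_i(M)]_+ .\tag{1}$$
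The choice $\ell(u)=-u$ gives the penalty objective of [17], and $\ell(u)=[\delta-u]_+$ gives its acceptance objective. We write $F(\theta)$ for $F(M^\theta)$, and likewise for other quantities.

The *Moreau envelope* of a function $f$ on $\Theta$ is
$$f_\alpha(\theta)=\min_{\theta'\in\Theta}\Big\{f(\theta')+\frac{\|\theta'-\theta\|^2}{2\alpha}\Big\}.$$
The minimizer is the *proximal point* of $f$ at $\theta$. Stationarity is measured by $\|\nabla f_\alpha(\theta)\|$.

## 3 Local Deviations and Mechanism Repair

This section replaces $\varphi_i$ by a quantity that can be sampled. It then shows that a small value of this quantity is enough to repair the mechanism. We fix $M$ and omit the agent index where it is clear.

### 3.1 Agent-Side Representation: Local Deviations

**Views.** Agent $i$'s *view* in period $\tau$ is $y_\tau=(r_1,x_1,\dots,r_{\tau-1},x_{\tau-1})$, where the $r_s$ are her reports. When the others are truthful, the next outcome has a law $P_i(\cdot\mid y_\tau,r_\tau)$ that depends on neither her true types nor her policy (Lemma 1). Thus she faces a Markov decision process with state $(t,y)$, typically with at least exponentially many states.

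The *nominal law* $\mu(\cdot\mid y_\tau)$ is the law her type would have if her last report were true. It is $\omega_i$ for $\tau=1$ and $p_i(\cdot\mid r_{\tau-1},x^{1:\tau-1})$ afterwards. A *nominal path* alternates draws $r\sim\mu(\cdot\mid y)$ and $x\sim P_i(\cdot\mid y,r)$. This is the law of her views under truthful play, and we write $\mathbb E^\dagger$ for its expectation.

**Local gains.** Fix any default report. In state $(t,y)$, consider two kinds of action:

- Action $r\in\mathcal T_i$ reports $r$ now and reports truthfully afterwards.
- Action $\bot$ submits the default report now and in all later periods.

Let $Q(t,y,a)$ be the expected remaining reward of action $a$.

**Assumption 1 (Overlap and probes).** There are $\Lambda\ge1$, $\xi\ge0$, and nonempty sets $\mathcal P_i\subseteq\mathcal T_i$ of size at most $m$ with the following properties.

1. For all $t,t',x^{1:\tau}$ and Borel $A$, we have $p_i(A\mid t,x^{1:\tau})\le\Lambda\,p_i(A\mid t',x^{1:\tau})+\xi$.
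2. For all $t,y,r$ and all mechanisms in the class, we have $Q(t,y,r)\le\max_{r'\in\mathcal P_i}Q(t,y,r')+\xi$.

In the *finite full-support case*, types are finite, all initial and transition probabilities are at least $p_{\min}>0$, and $\mathcal P_i=\mathcal T_i$. The assumption then holds with $\Lambda=1/p_{\min}$ and $\xi=0$. This covers the discrete bandit auctions of [17]. Serially independent types satisfy item 1 with $\Lambda=1$. For types in a cube, a grid satisfies item 2 if $Q$ is uniformly Lipschitz in the report.

Let $\mathcal A(t)=\mathcal P_i\cup\{t,\bot\}$, and define
$$D(t,y)=\max_{a\in\mathcal A(t)}Q(t,y,a)-Q(t,y,t),\qquad e(y)=\int D(t,y)\,\mu(dt\mid y).$$
Both take values in $[0,2]$. The *local gain* is
$$\psi_i(M)=\frac1T\sum_{\tau=1}^T\mathbb E^\dagger e(y_\tau).$$
A *local deviation* draws $\tau$ uniformly, is truthful before $\tau$, and then takes one action from $\mathcal A(t_\tau)$. The action may be any randomized function of $(t_\tau,y_\tau)$.

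**Proposition 1.** *The largest gain from a local deviation is $\psi_i(M)$. Hence $0\le\psi_i\le\varphi_i$. In the finite full-support case, $\psi_i(M)=0$ if and only if $\varphi_i(M)=0$.*

The last statement is a version of the one-shot deviation principle [13], and it is not robust. Suppose types are fair bits and the default report is $0$. Pay the agent $1$ only if her reports spell a fixed word ending in $1$. Then $\psi_i\le2^{1-T}$, while $\varphi_i=1-2^{-T}$.

**Assumption 2 (Restartable simulation).** We can sample types, evaluate rewards, run each mechanism in the class, and sample $P_i(\cdot\mid y,r)$ at any given $(y,r)$.

A *rollout* is one simulated continuation of at most $T$ periods. Sampling $P_i$ is ordinary forward simulation if the mechanism has no hidden random state and either $n=1$ or outcomes reveal past reports. For finite types and an explicit finite-memory mechanism, it is hidden Markov filtering. In general it requires posterior sampling, but no optimization over policies.

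**Estimates.** Let $\widehat Q(t,y,a)$ be the average of $N$ fresh rollouts. To obtain $\widehat e(y)$, draw $t\sim\mu(\cdot\mid y)$ and return
$$\widehat e(y)=\max_{a\in\mathcal A(t)}\widehat Q(t,y,a)-\widehat Q(t,y,t)\in[0,2].$$
The relevant sampling error is $\epsilon_N=\sqrt{2\log(2m+4)/N}$.

### 3.2 Principal-Side Repair: Gates and Taxes

**Forecasts.** Fix $\zeta\in(0,1]$. Let $z$ be a view $y$ or a pair $(y,r)$. Extend $z$ nominally to a full path, whose views $y_1,\dots,y_T$ include the prefixes of $z$. Define
$$q(z)=\mathbb E\Big[\zeta+\frac1T\sum_{\tau=1}^T\widehat e(y_\tau)\Big].\tag{2}$$
Let $\widehat q(z)$ be the average of $S$ fresh samples of the bracketed quantity.

**Gates.** Fix $\kappa\ge1$. The mechanism $M^{\rm gate}$ runs $M$ with one gate per agent, initially open. On receiving $r_\tau$, an open gate computes
$$\widehat B_\tau=\widehat B_{\tau-1}\,\frac{\widehat q(y_\tau,r_\tau)}{\widehat q(y_\tau)},\qquad\widehat B_0=1.$$
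If $\widehat B_\tau\le\kappa$, it forwards $r_\tau$ to $M$. Otherwise it closes and forwards the default report in this and all later periods. All forecasts simulate the ungated mechanism, so the construction is not recursive.

**Taxes.** We say that *transfers are available* if payoffs are quasi-linear in an additional signed payment made after period $T$. In that case, $M^{\rm tax}$ runs $M$ and then charges each agent
$$\Lambda\sum_{\tau=1}^T\big(\widehat e(y_\tau)-\widehat e(y'_\tau)\big),$$
where $y'$ is an independently simulated nominal path.

**Theorem 3.1.** *[From local gains to all deviations] Suppose Assumptions 1–2 hold.*

*(a) Let $\epsilon_N\le\zeta$ and $S=\lceil144T^2\zeta^{-1}\log(4T\kappa)\rceil$. Under truthful play, the laws of types and outcomes in $M^{\rm gate}$ and $M$ are within total variation distance $3n/\kappa$. Moreover,*
$$\varphi_i(M^{\rm gate})\le\underbrace{2\kappa\Lambda T\,(\psi_i(M)+2\zeta)}_{\text{gain allowed by the gate}}+\underbrace{12n/\kappa}_{\text{gate errors}}+\underbrace{3T\xi}_{\text{model slack}} .\tag{3}$$
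*Each gate uses $O(STmN)$ rollouts per period.*

*(b) If transfers are available, then $M^{\rm tax}$ has the same truthful payoffs as $M$, and*
$$\varphi_i(M^{\rm tax})\le\Lambda T\,(\psi_i(M)+\epsilon_N)+3T\xi .$$

Balancing the first two terms of (3) gives a gain of order $\sqrt{n\Lambda T(\psi_i+\zeta)}$. The proof factors the forecast into a part due to the agent's reports and a part due to outcomes. The gate caps the first factor. The second has mean one under every deviation.

## 4 Computational Framework and Convergence

We first analyze PSSD against an arbitrary family of deviations. We then take the family of local deviations, for which no oracle is needed.

### 4.1 Principal-Side Optimization with Restricted Deviations

**Assumption 3 (Outer-loop regularity).** The set $\Theta\subset\mathbb R^d$ is nonempty, compact and convex. The maps $U_j(\theta)$ and $R_i(\pi;\theta)$, for every fixed $\pi$, have $L$-Lipschitz gradients. Each gradient has an unbiased one-rollout estimator with second moment at most $\varsigma_0^2$.

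These are the domain, smoothness and estimator conditions of [17], with a gradient sample counted as one rollout. For example, suppose outcome log-densities have gradients bounded by $c$ and Hessians bounded by $c^2$. Likelihood-ratio estimators then give $\varsigma_0^2=Tc^2$ and $L=2Tc^2$. Set
$$b=1+2n\beta_1+n\beta_2,\qquad\rho=bL,\qquad\varsigma=b\varsigma_0 .$$

**The update.** Given nonempty families $\mathcal C_i\subseteq\Pi_i$, let $F^{\mathcal C}$ be (1) with each supremum restricted to $\mathcal C_i$. Iteration $k$ has three steps.

1. Obtain policies $\pi_i^{(k)}\in\mathcal C_i$.
2. Estimate the truthful payoffs from $N_k$ rollouts and set $s_i=\mathbf 1\{\widehat U_i<0\}$. Set $s_0=1$ for the penalty objective and $s_0=\mathbf 1\{\widehat U_0<\delta\}$ for the acceptance objective.
3. With the policies held fixed, draw fresh estimates $\widehat g_{U,j}$ of $\nabla U_j$ and $\widehat g_{R,i}$ of $\nabla R_i(\pi_i^{(k)};\cdot)$ at $\theta^{(k)}$. Let $\theta^{(k+1)}$ be the projection of $\theta^{(k)}-\eta_k\widehat g^{(k)}$ onto $\Theta$, where
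$$\widehat g^{(k)}=-s_0\widehat g_{U,0}+\beta_1\sum_i(\widehat g_{R,i}-\widehat g_{U,i})-\beta_2\sum_is_i\widehat g_{U,i}.$$

The output $\widehat\theta$ is drawn from $\theta^{(0)},\dots,\theta^{(K-1)}$ with probabilities proportional to $\eta_k$.

**Theorem 4.1.** *[Convergence for any deviation family] Suppose Assumption 3 holds, and let $\alpha>0$ satisfy $\alpha\rho<1$. Suppose $\pi_i^{(k)}$ is within $\bar\varepsilon_i^{(k)}$ of the best payoff in $\mathcal C_i$ at $\theta^{(k)}$, in conditional expectation. Put*
$$\varepsilon_k=\beta_1\sum_i\bar\varepsilon_i^{(k)}+\frac{1+n\beta_2}{\sqrt{N_k}},\qquad\Gamma=F^{\mathcal C}-F^{\mathcal C}_\alpha ,$$
*and let $\Delta\ge F^{\mathcal C}_\alpha(\theta^{(0)})-\min_\Theta F^{\mathcal C}$. Then*
$$\frac{\alpha(1-\alpha\rho)}2\,\mathbb E\|\nabla F^{\mathcal C}_\alpha(\widehat\theta)\|^2\le\mathbb E\,\Gamma(\widehat\theta)\le\underbrace{\frac{\alpha\Delta}{\sum_k\eta_k}}_{\text{initial gap}}+\underbrace{\frac{\varsigma^2\sum_k\eta_k^2}{2\sum_k\eta_k}}_{\text{gradient noise}}+\underbrace{\frac{\sum_k\eta_k\varepsilon_k}{\sum_k\eta_k}}_{\text{selection error}} .\tag{4}$$

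With $\mathcal C_i=\Pi_i$, this sharpens [17, Theorem 4.1]. Oracle error enters linearly instead of through its square root. Sampled hinge selectors are covered, and the stability and Clarke–Danskin assumptions are dropped. The proof is the argument of Davis and Drusvyatskiy [4] with the treatment of approximate maximizers due to Jin et al. [9], and we do not claim that technique as new.

### 4.2 Convergence without Deviation Oracles

Let $\widetilde F$ be (1) with $\psi_i$ in place of $\varphi_i$. By Proposition 1, $\widetilde F=F^{\mathcal C}$ for the family of local deviations, and $\widetilde F\le F$.

*Local PSSD* uses the following policy as $\pi_i^{(k)}$. It draws $\tau$ uniformly and reports truthfully until then. In period $\tau$ it simulates $M^{\theta^{(k)}}$ and takes the action in $\mathcal A(t_\tau)$ that maximizes $\widehat Q$. This policy needs no training, and running it once costs at most $(m+2)N$ extra rollouts.

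Given $\varepsilon\in(0,1]$ and a positive $\Delta\ge\widetilde F_\alpha(\theta^{(0)})-\min\widetilde F$, we use
$$\eta_k=\frac{\varepsilon}{2\varsigma^2},\qquad K=\Big\lceil\frac{4\alpha\Delta\varsigma^2}{\varepsilon^2}\Big\rceil,\qquad N_k=N=\Big\lceil\frac{32b^2\log(2m+4)}{\varepsilon^2}\Big\rceil.\tag{5}$$

**Theorem 4.2.** *[Oracle-free convergence and incentive guarantee] Suppose Assumptions 1–3 hold and $\alpha\rho\le1/2$. For either objective, local PSSD with (5) uses $O(nmNK)$ rollouts and no deviation oracle. Its output has the following properties.*

*(a) **Stationarity.** We have*
$$\mathbb E\big[\widetilde F(\widehat\theta)-\widetilde F_\alpha(\widehat\theta)\big]\le\varepsilon,\qquad\mathbb E\|\nabla\widetilde F_\alpha(\widehat\theta)\|^2\le4\varepsilon/\alpha .$$
*In the finite full-support case, $\nabla F_\alpha(\widehat\theta)=\nabla\widetilde F_\alpha(\widehat\theta)$ whenever the proximal point of $\widetilde F$ at $\widehat\theta$ is DIC.*

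*(b) **Incentives.** Suppose $M^{\theta^{(0)}}$ is DIC and DIR, in which case we take $\Delta=2$. Let $\beta_1\ge\Lambda T$ and $\lambda=\sqrt{n\Lambda T/\beta_1}$. Let $\widehat M$ be $M^{\widehat\theta}$ gated with $\kappa=n/\lambda$ and $\zeta=1/(2\beta_1)$. Gating changes each truthful payoff by at most $6\lambda$, and*
$$\mathbb E\max_i\varphi_i(\widehat M)\le24\lambda+3T\xi,\qquad\mathbb E\max_i[-U_i(\widehat M)]_+\le\frac5{\beta_2}+6\lambda .$$

*(c) **Original objective.** Suppose transfers are available. Let $\widehat M$ be the taxed version of $M^{\widehat\theta}$, and let $F^\circ$ be (1) with DIC weight $\beta_1/(\Lambda T)$. Then*
$$\mathbb E\Big[F^\circ(\widehat M)-\min_{\theta\in\Theta}\Big\{F(\theta)+\frac{\|\theta-\widehat\theta\|^2}{2\alpha}\Big\}\Big]_+\le2\varepsilon+3n\beta_1\xi .$$

The costs of training and of running $\widehat M$ are polynomial in $n,T,m,\Lambda,\beta_1,\beta_2,\varsigma_0,\alpha\Delta$ and $1/\varepsilon$. They do not depend on the number of histories or outcomes.

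Part (a) has no error floor, whereas the policy-gradient oracle of [17] retains two approximation errors that more computation does not remove. Part (b) bounds the true deviation gain, which the algorithm never computes. A mechanism that never allocates or charges is a typical feasible start. Part (c) is a proximal optimality bound with true deviation gains on both sides, at the price of a factor $\Lambda T$ in the penalty weight.

Call the class *affine* if $L=0$. Lotteries over a fixed library of history-dependent mechanisms are an example.

**Corollary 1.** *[Global optimality for affine classes] Under Assumptions 1–3, suppose the class is affine and contains a DIC and DIR mechanism. Let $\mathrm{OPT}$ be the best principal payoff among such members. For $\varepsilon\in(0,1]$, local PSSD followed by gating yields $\widehat M$ with*
$$\mathbb E\,U_0(\widehat M)\ge\mathrm{OPT}-8\varepsilon,\qquad\mathbb E\max_i\varphi_i(\widehat M)\le24\varepsilon+3T\xi,\qquad\mathbb E\max_i[-U_i(\widehat M)]_+\le11\varepsilon .$$
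*Training and execution use a number of rollouts polynomial in $n,T,m,\Lambda,\varsigma_0,\operatorname{diam}\Theta$ and $1/\varepsilon$.*

## 5 Lower Bounds

We show that some repair step is necessary and that the square-root loss of the gate is unavoidable.

**The cost of staying inside the class.** The next result holds in an especially simple setting.

**Theorem 5.1.** *[Exponential cost without repair] For every $T\ge2$ there is a family of one-agent environments, with a common affine class on $\Theta=[0,1]$, that satisfies Assumptions 1–3 with $\Lambda=\varsigma_0=1$, $m=2$ and $\xi=0$ and has the following property. Let $\ell(u)=-u$, $\beta_1\ge4$ and $\alpha\le1/2$. For every randomized algorithm that uses at most $2^{T-2}$ rollouts and returns $\widehat\theta\in\Theta$, there is an environment in which, with probability at least $3/8$, both of the following hold:*

1. *$|\nabla F_\alpha(\widehat\theta)|\ge1$.*
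2. *Either $\varphi_1(\widehat\theta)\ge1/4$ or $U_0(\widehat\theta)\le\mathrm{OPT}-1/2$.*

By Theorem 4.1, constantly many calls to a full deviation oracle of small constant error would make $\mathbb E|\nabla F_\alpha(\widehat\theta)|^2<3/8$ on this family. Such an oracle therefore needs $\Omega(2^T)$ rollouts in the worst case. Corollary 1 handles the same family with polynomially many, because a gate simulates from the history that the agent actually produces.

**The square-root loss.** Additional transfers are excluded in the next statement.

**Proposition 2.** *For every $s\in(0,1)$ there is an environment with $n=1$, $T=2$, $\Lambda=1$ and $\xi=0$, and a mechanism $M$ with $\psi_1(M)=s^2/2$, such that the following holds. Every mechanism $M'$ whose truthful law of types and outcomes is within total variation distance $s/10$ of that of $M$ has $\varphi_1(M')\ge0.8s$.*

## 6 Conclusion

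We showed that gradient-based dynamic mechanism design can converge and control all deviations without solving the agents' planning problems. Local training and a sequential test suffice, at a simulation cost polynomial in the horizon. Our incentive guarantee is approximate and ex ante, and the gated mechanism uses the simulator while it runs. It remains open whether exact DIC is attainable at comparable cost, and how far the overlap and simulation assumptions can be weakened.

## A Additional Related Work

**One-shot deviations.** Pavan et al. [13] use a one-stage deviation principle in Markov environments, and Zhang and Conitzer [16] impose single-step constraints at every history. We control these constraints only on average under truthful play. Lemma 2 uses the performance-difference argument of Kakade and Langford [10]. Our sampled deviation is a rollout policy [14], and the tax resembles reward shaping [11].

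**Testing reports.** Restricting reports to statistically plausible ones is the idea behind linking mechanisms [8]. Escobar and Toikka [5] test Markovian reports and override those of players who fail. These works construct particular mechanisms and study limits with many decisions or patient players. Test martingales are used to monitor strategic behavior in [3, 6].

Alon et al. [1] show that if play misses a target of probability $1-\varepsilon$, a deviator can be named with error $O(\sqrt{n\varepsilon})$. Their nonconstructive proof factors likelihood ratios by player, and it influenced the factorization used here. Our test is built from the mechanism's own local gains, is computed by sampling, and bounds the deviator's payoff.

**Repair without detection.** Goldwasser et al. [7] show that hidden backdoors in predictors can sometimes be removed without being found. Theorems 3.1 and 5.1 give an analogous separation for dynamic incentives.

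## B Preliminaries

We use the following standard facts.

**(F1) Ville's inequality.** A nonnegative martingale starting at $1$ ever exceeds $a>0$ with probability at most $1/a$.

**(F2) Chernoff bound.** If $\bar X$ averages $S$ independent copies of a variable in $[0,3]$ with mean $q$, then $\mathbb P(|\bar X-q|>hq)\le2\exp(-Sh^2q/9)$ for $0<h\le1$.

**(F3) Maximal inequality.** For $J$ sample means, each of $N$ independent observations in $[-1,1]$, the expected largest absolute error is at most $\sqrt{2\log(2J)/N}$.

**(F4) Moreau envelopes [4].** Let $f$ be continuous on a compact convex set, with $f+\frac\rho2\|\cdot\|^2$ convex and $\alpha\rho<1$. Then the proximal point $\bar\theta$ at $\theta$ is unique, and $\nabla f_\alpha(\theta)=(\theta-\bar\theta)/\alpha$.

**(F5) Filtering [2, Chapter 10].** Consider a partially observed controlled Markov process on standard Borel spaces. The law of the next observation, given past observations and past and current controls, is a Borel kernel that can be chosen independently of the control policy.

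We fix one everywhere-defined version of each such kernel. Assumptions 1 and 2 refer to that version.

## C Omitted Results and Proofs

### C.1 Local Deviations

**Lemma 1.** *Suppose the other agents are truthful. There is a kernel $P_i$ such that, under every policy of agent $i$, the law of $x_\tau$ given her information and her current report is $P_i(\cdot\mid y_\tau,r_\tau)$.*

*Proof.* The mechanism and the other agents form a partially observed controlled process. Its controls are $i$'s reports and its observations are the outcomes. Its transitions do not involve $i$'s true types. Let $P_i$ be the kernel from (F5).

Generate $i$'s types and private randomness from seeds independent of the randomness of that process. Once these seeds are fixed, her reports are a deterministic function of past outcomes, so they form a control policy. Hence $P_i$ is the law of $x_\tau$ conditional on the seeds and the past. Her information is a function of these. ∎

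**Lemma 2.** *Suppose Assumption 1 holds and the other agents are truthful. Let agent $i$ choose actions $a_\tau\in\mathcal T_i\cup\{\bot\}$ by any randomized history-dependent rule. After a report she chooses again in the next period, while $\bot$ commits her to the default report. Let $\nu$ be the period in which she chooses $\bot$, or $T$ if she never does. Her gain over $U_i(M)$ is at most*
$$\Lambda\,\mathbb E\sum_{\tau\le\nu}e(y_\tau)+3T\xi .$$

*Proof.* Let $\pi^\tau$ follow the rule for $\tau$ periods and then report truthfully, unless $\bot$ has been chosen. Thus $\pi^0$ is truthful and $\pi^T$ is the given rule. By Lemma 1 and item 2 of Assumption 1,
$$\begin{aligned}R_i(\pi^\tau)-R_i(\pi^{\tau-1})&=\mathbb E\big[\mathbf 1\{\nu\ge\tau\}\,\big(Q(t_\tau,y_\tau,a_\tau)-Q(t_\tau,y_\tau,t_\tau)\big)\big]\\&\le\mathbb E\big[\mathbf 1\{\nu\ge\tau\}\,D(t_\tau,y_\tau)\big]+\xi .\end{aligned}$$
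Both $y_\tau$ and the event $\{\nu\ge\tau\}$ are determined before $t_\tau$ is drawn. Let $p$ be the conditional law of $t_\tau$ at that point. Item 1 of Assumption 1 gives $p(A)\le\Lambda\mu(A\mid y_\tau)+\xi$. For $\tau=1$ this holds because $p=\mu$. Since $D\in[0,2]$,
$$\int D(t,y_\tau)\,p(dt)=\int_0^2p\{t:D(t,y_\tau)>v\}\,dv\le\Lambda e(y_\tau)+2\xi .$$
Summing over $\tau$ proves the claim. ∎

*Proof of Proposition 1.* A local deviation gains
$$\frac1T\sum_\tau\mathbb E\big[Q(t_\tau,y_\tau,a_\tau)-Q(t_\tau,y_\tau,t_\tau)\big],$$
where $y_\tau$ is nominal and $t_\tau\sim\mu(\cdot\mid y_\tau)$. Maximizing pointwise over the finite set $\mathcal A(t_\tau)$ gives $\psi_i$. Local deviations belong to $\Pi_i$, so $\psi_i\le\varphi_i$.

Now take the finite full-support case and suppose $\psi_i=0$. Then $e(y_\tau)=0$ almost surely along nominal paths. By Lemma 1, the law of $y_\tau$ under any policy has density $\prod_{s<\tau}\mathbb P(r_s\mid y_s)/\mu(r_s\mid y_s)$ with respect to its nominal law. So $e(y_\tau)=0$ almost surely under that policy too. Lemma 2 with $\xi=0$ gives $\varphi_i=0$. ∎

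**Lemma 3.** *For every view, $e(y)\le\mathbb E\,\widehat e(y)\le e(y)+\epsilon_N$. The policy used by local PSSD at $\theta$ is a local deviation with gain at least $\psi_i(\theta)-2\epsilon_N$.*

*Proof.* Fix $(t,y)$ and let $E=\max_{a\in\mathcal A(t)}|\widehat Q(t,y,a)-Q(t,y,a)|$. By (F3), $\mathbb EE\le\epsilon_N$. The estimates are unbiased, so Jensen's inequality gives
$$\max_aQ\le\mathbb E\max_a\widehat Q\le\max_aQ+\epsilon_N .$$
Subtracting $Q(t,y,t)$ and integrating over $t$ proves the first claim. A maximizer of $\widehat Q$ has true value at least $\max_aQ-2E$, which proves the second. ∎

### C.2 Proof of Theorem 3.1

By (2), $q\ge\zeta$, and at every view
$$q(y)=\int q(y,r)\,\mu(dr\mid y).\tag{6}$$
At every view before period $T$, and for every report $r$, we also have
$$q(y,r)=\int q\big((y,r,x)\big)\,P_i(dx\mid y,r).\tag{7}$$
Lemma 3 and the nonnegativity of $\widehat e$ give
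$$q(y_1)\le\psi_i+2\zeta,\qquad q(y_\tau)\ge\frac1T\sum_{s\le\tau}e(y_s).\tag{8}$$
Define the exact statistic
$$B_\tau=\prod_{s\le\tau}\frac{q(y_s,r_s)}{q(y_s)},\qquad B_0=1,$$
and freeze it after the period in which the gate closes.

**Step 1: Accuracy of the estimates.** Call an estimate *accurate* if $|\widehat q-q|\le hq$, where $h=1/(4T)$. By (F2) and the choice of $S$, each estimate is inaccurate with conditional probability at most $1/(2T\kappa)$. A gate makes at most $2T$ estimates. So, under any behavior of the agents, it makes an inaccurate one with probability at most $1/\kappa$.

Since $\big(\frac{1+h}{1-h}\big)^T\le e^{2/3}<2$, a gate whose estimates are all accurate has
$$B_\tau/2\le\widehat B_\tau\le2B_\tau\tag{9}$$
up to and including the period in which it closes.

**Step 2: Truthful agents are rarely stopped.** Let agent $j$ be truthful, and let the others behave arbitrarily. While her gate is open, her next report has conditional law $\mu(\cdot\mid y_\tau)$ given the entire past, where $y_\tau$ is her view. By (6), her statistic $B_\tau$ is a nonnegative martingale.

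If her gate closes with accurate estimates, then $B_\tau>\kappa/2$ by (9). By (F1) and Step 1, her gate closes with probability at most $3/\kappa$.

Under truthful play, couple $M$ and $M^{\rm gate}$ until the first gate closes. This proves the total variation bound. Total rewards lie in $[-1,1]$, so
$$|U_j(M^{\rm gate})-U_j(M)|\le6n/\kappa\qquad(j=0,\dots,n).\tag{10}$$

**Step 3: Reduction to one gate.** Fix agent $i$ and any policy $\pi$, with the others truthful. Consider an auxiliary system in which only $i$ has a gate, and in which that gate replaces each inaccurate estimate by its exact value. Inequality (9) always holds in this system.

Run the real and auxiliary systems with the same randomness. They agree unless, in the real system, another gate closes or gate $i$ makes an inaccurate estimate. By Steps 1 and 2, this has probability at most $3n/\kappa$. Hence $i$'s payoffs in the two systems differ by at most $6n/\kappa$.

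Her gate uses only her view, her current report and independent randomness. In the auxiliary system, the agent and her gate together therefore form a rule of the kind in Lemma 2, with closing as the action $\bot$. Let $\nu$ be the closing period, or $T$ if the gate stays open. By Lemma 2 and (8), her gain over $U_i(M)$ in this system is at most
$$\Lambda T\,\mathbb E\,q(y_\nu)+3T\xi .\tag{11}$$

**Step 4: The forecast under a deviation.** In the auxiliary system, telescoping gives
$$q(y_\nu)=q(y_1)\,B_{\nu-1}\,Z,\qquad Z=\prod_{\tau<\nu}\frac{q(y_{\tau+1})}{q(y_\tau,r_\tau)} .$$
The gate is still open after period $\nu-1$. So $B_{\nu-1}\le2\kappa$ by (9), and for $\nu=1$ this holds because $\kappa\ge1$.

For $\tau<T$, the event $\{\tau<\nu\}$ is determined before $x_\tau$ is drawn. On this event, the $\tau$-th factor of $Z$ has conditional mean one, by Lemma 1 and (7). Off this event, regard the factor as $1$. Iterated conditioning gives $\mathbb EZ=1$. Therefore
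$$\mathbb E\,q(y_\nu)\le2\kappa\,q(y_1)\le2\kappa(\psi_i+2\zeta).$$
Substitute this into (11), and add the errors from Step 3 and (10). Since $\pi$ was arbitrary, this proves (3).

In each period a gate draws $2S$ samples. Each uses one nominal path and $T$ evaluations of $\widehat e$, and each evaluation uses at most $(m+2)N$ rollouts. This gives the cost bound and completes part (a).

**Step 5: Taxes.** Under truthful play, $y$ and $y'$ have the same law. Every tax then has mean zero, so truthful payoffs are unchanged. The tax is settled after play and gives the agents no information beforehand.

Under a deviation, Lemma 3 shows that the deviator's expected tax is at least
$$\Lambda\,\mathbb E\sum_{\tau\le T}e(y_\tau)-\Lambda T(\psi_i+\epsilon_N).$$
Subtracting this from the bound of Lemma 2, with $\nu=T$, proves part (b). ∎

### C.3 Proof of Theorem 4.1

For a selection $z=(\pi_1,\dots,\pi_n,s_0,\dots,s_n)$ with $\pi_i\in\mathcal C_i$ and $s_j\in\{0,1\}$, let
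$$f(\theta;z)=s_0\big(\delta-U_0(\theta)\big)+\beta_1\sum_i\big(R_i(\pi_i;\theta)-U_i(\theta)\big)-\beta_2\sum_is_iU_i(\theta).$$
For the penalty objective, fix $s_0=1$ and $\delta=0$. Then $F^{\mathcal C}=\sup_zf(\cdot;z)$. Each $f(\cdot;z)$ is $\varsigma$-Lipschitz and has a $\rho$-Lipschitz gradient. Hence $F^{\mathcal C}$ is continuous and $\rho$-weakly convex, and (F4) applies.

Let $\bar\theta$ be the proximal point at $\theta\in\Theta$. The proximal objective is $(1/\alpha-\rho)$-strongly convex, so
$$\Gamma(\theta)\ge\tfrac12(1/\alpha-\rho)\|\theta-\bar\theta\|^2.$$
With (F4), this is the first inequality of (4).

Let $z_k$ be the selection at iteration $k$. For real numbers $v$ and $\widehat v$, we have $[v]_+-\mathbf 1\{\widehat v>0\}\,v\le|\widehat v-v|$. Each payoff estimate has expected absolute error at most $1/\sqrt{N_k}$. Therefore
$$\mathbb E\big[F^{\mathcal C}(\theta^{(k)})-f(\theta^{(k)};z_k)\big]\le\varepsilon_k .\tag{12}$$
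Conditional on $\theta^{(k)}$ and $z_k$, the vector $\widehat g^{(k)}$ has mean $\nabla f(\theta^{(k)};z_k)$. By Minkowski's inequality, its second moment is at most $\varsigma^2$.

Write $\theta=\theta^{(k)}$. Projection is nonexpansive, so testing the envelope at $\theta^{(k+1)}$ with $\bar\theta$ gives
$$F^{\mathcal C}_\alpha(\theta^{(k+1)})\le F^{\mathcal C}_\alpha(\theta)-\frac{\eta_k}\alpha\langle\widehat g^{(k)},\theta-\bar\theta\rangle+\frac{\eta_k^2}{2\alpha}\|\widehat g^{(k)}\|^2 .$$
Smoothness, $f\le F^{\mathcal C}$ and $\rho\le1/\alpha$ give
$$\langle\nabla f(\theta;z_k),\theta-\bar\theta\rangle\ge f(\theta;z_k)-f(\bar\theta;z_k)-\frac\rho2\|\theta-\bar\theta\|^2\ge f(\theta;z_k)-F^{\mathcal C}_\alpha(\theta).$$
Taking expectations and using (12),
$$\mathbb EF^{\mathcal C}_\alpha(\theta^{(k+1)})\le\mathbb EF^{\mathcal C}_\alpha(\theta^{(k)})+\frac{\eta_k}\alpha\Big(\varepsilon_k+\frac{\eta_k\varsigma^2}2-\mathbb E\,\Gamma(\theta^{(k)})\Big).\tag{13}$$
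Sum over $k$ and use $F^{\mathcal C}_\alpha\ge\min F^{\mathcal C}$. This gives the second inequality of (4). ∎

### C.4 Proofs of Theorem 4.2 and Corollary 1

Each iteration uses $O(nmN)$ rollouts. By Lemma 3, we may take $\bar\varepsilon_i^{(k)}=2\epsilon_N$. Since $1/\sqrt N\le\epsilon_N$, the choices (5) give $\varepsilon_k\le b\epsilon_N\le\varepsilon/4$.

**Part (a).** The three terms of (4) are at most $\varepsilon/2$, $\varepsilon/4$ and $\varepsilon/4$. This proves both bounds.

In the finite full-support case, suppose the proximal point $\bar\theta$ of $\widetilde F$ at $\widehat\theta$ is DIC. By Proposition 1, this is the same as all its local gains being zero, and then $F(\bar\theta)=\widetilde F(\bar\theta)$. Since $F\ge\widetilde F$ everywhere, $\bar\theta$ also minimizes the proximal objective of $F$. By (F4), the two envelope gradients agree.

**Part (b).** Let
$$V=\beta_1\sum_i\psi_i+\beta_2\sum_i[-U_i]_+ .$$
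The function $\ell$ is nonincreasing and $1$-Lipschitz. Thus $\widetilde F\ge\ell(1)+V$, and the feasible start has $\widetilde F_\alpha(\theta^{(0)})\le\widetilde F(\theta^{(0)})\le\ell(1)+2$. This justifies $\Delta=2$.

By (13), $\mathbb E\widetilde F_\alpha$ rises by at most $\varepsilon^2/(4\alpha\varsigma^2)$ per step, and hence by at most $\Delta$ over $K-1$ steps. With part (a), this gives $\mathbb E\widetilde F(\widehat\theta)\le\ell(1)+4+\varepsilon$. Therefore
$$\mathbb E\,V(\widehat\theta)\le5 .\tag{14}$$

Theorem 3.1(a) applies because $\kappa\ge1$ and $\epsilon_N\le1/(4b)\le\zeta\le1$. By (3) and (14),
$$\mathbb E\max_i\varphi_i(\widehat M)\le\frac{12\kappa\Lambda T}{\beta_1}+\frac{12n}\kappa+3T\xi=24\lambda+3T\xi .$$
The claims about truthful payoffs and DIR follow from (10) and (14).

**Part (c).** By Theorem 3.1(b) and $\Lambda\ge1$,
$$F^\circ(\widehat M)\le\widetilde F(\widehat\theta)+n\beta_1\epsilon_N+3n\beta_1\xi .$$
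Since $\widetilde F_\alpha\le F_\alpha$, we have $\widetilde F(\widehat\theta)\le F_\alpha(\widehat\theta)+\Gamma(\widehat\theta)$. The claim follows from $\Gamma\ge0$, $\mathbb E\,\Gamma(\widehat\theta)\le\varepsilon$ and $n\beta_1\epsilon_N\le\varepsilon$. ∎

*Proof of Corollary 1.* We may assume $\operatorname{diam}\Theta>0$. Use the penalty objective with
$$\beta_1=n\Lambda T/\varepsilon^2,\qquad\beta_2=1/\varepsilon,\qquad\alpha=(\operatorname{diam}\Theta)^2/\varepsilon .$$
This $\alpha$ is allowed because $\rho=0$. Throughout $\Theta$,
$$\widetilde F_\alpha\le\min\widetilde F+\varepsilon/2\le-\mathrm{OPT}+\varepsilon/2 .$$
So $\Delta=\varepsilon/2$ is valid from any start, and part (a) gives $\mathbb E\widetilde F(\widehat\theta)\le-\mathrm{OPT}+3\varepsilon/2$. This implies both $\mathbb E\,U_0(\widehat\theta)\ge\mathrm{OPT}-3\varepsilon/2$ and (14). The gating argument of part (b), with $\lambda=\varepsilon$, gives the three bounds. ∎

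### C.5 Proofs of the Lower Bounds

*Proof of Theorem 5.1.* Types are independent fair bits, and the outcomes are $0$, $1$ and $\varnothing$. With probability $\theta$, the mechanism $M^\theta$ outputs $x_\tau=r_\tau$ in every period. Otherwise it outputs $\varnothing$ in every period. The principal earns $\mathbf 1\{x_1\ne\varnothing\}$, so $U_0(\theta)=\theta$.

In environment $E_*$, the agent earns nothing. In environment $E_w$, for $w\in\{0,1\}^T$, she earns $\mathbf 1\{x^{1:T}=w\}$ in period $T$. DIR always holds. All payoffs are linear in $\theta$, and the reward of one rollout of $M^1$ is an unbiased gradient estimate in $[0,1]$. So the assumptions hold with the stated constants.

In $E_*$, we have $F(\theta)=-\theta$ and $\mathrm{OPT}=1$. Hence $|\nabla F_\alpha(\theta)|=\min\{1,(1-\theta)/\alpha\}$. Both conclusions hold whenever $\widehat\theta<1/2$.

In $E_w$, we have $\varphi_1(\theta)=(1-2^{-T})\theta$. So $F(\theta)=c\theta$ with $c=\beta_1(1-2^{-T})-1\ge1$, and $|\nabla F_\alpha(\theta)|=\min\{c,\theta/\alpha\}$. Both conclusions hold whenever $\widehat\theta\ge1/2$.

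If $\widehat\theta<1/2$ with probability at least $3/8$ in $E_*$, we are done. Otherwise $\widehat\theta\ge1/2$ with probability more than $5/8$ there.

A rollout evaluates the agent's final reward on at most one word, and we count a direct reward evaluation as a rollout. A run in $E_*$ therefore evaluates at most a quarter of all words. By averaging, some fixed $w$ is evaluated with probability at most $1/4$. The runs in $E_*$ and $E_w$ can be coupled to agree until $w$ is evaluated. So in $E_w$ we have $\widehat\theta\ge1/2$ with probability at least $3/8$. ∎

*Proof of Proposition 2.* Let $t_1$ be Bernoulli$(s)$, let $t_2$ be an independent fair bit, and take $0$ as the default report. The outcomes are $0$, $1$ and $\varnothing$. The agent's only reward is $s\,\mathbf 1\{x_2=1-t_2\}$. The mechanism $M$ outputs $x_1=\varnothing$. It outputs $x_2=r_2$ if $r_1=1$, and $x_2=\varnothing$ otherwise.

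Every local action in period 1 has value zero. In period 2, we have $D=s\,\mathbf 1\{r_1=1\}$. Thus $\psi_1(M)=s^2/2$.

Under truthful play in $M$, the events $\{x_2=1-t_2\}$ and $\{t_1=1,\ x_2\ne t_2\}$ have probability zero. In $M'$, each has probability at most $s/10$. The first bound gives $U_1(M')\le s^2/10$. The second shows that $M'$ outputs $x_2=r_2$ with probability at least $0.9$ when $r_1=1$ and $r_2$ is an independent fair bit.

The deviation $r_1=1$, $r_2=1-t_2$ produces exactly this report law. It earns at least $0.9s$, so $\varphi_1(M')\ge0.8s$. ∎
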